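\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\exc}{\mathsf{ex}}
\newcommand{\pdim}{\mathsf{Pdim}}
\newcommand{\fm}{\mathsf{f}}
\newcommand{\tm}{\mathsf{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{The Optimal Approximation Factor for Infinite Classes of Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

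\begin{document}
\maketitle

\begin{abstract}
Suppose we are handed a class $\Q$ of densities and samples from an arbitrary distribution $p$. We want to find, with probability $1-\delta$, a distribution within total variation distance $\alpha\cdot\opt+\eps$ of $p$, where $\opt$ is the distance from $p$ to $\Q$.

Yatracos' estimate achieves $\alpha=3$ from $O((d+\log(1/\delta))/\eps^2)$ samples, where $d$ is the VC dimension of the sets $\{q>q'\}$, $q,q'\in\Q$. Bousquet, Kane, and Moran proved that for \emph{finite} classes the best factor is $2$, and recent work attains this factor with $O(\log(|\Q|/\delta)/\eps^2)$ samples.

We settle the question of Bousquet, Kane, and Moran about infinite classes: (i) the factor $2$ is achievable for every class, finite or not, from $O((d+\log(1/\delta))/\eps^2)$ samples, and here $d$ may even be replaced by the pseudo-dimension of $\Q$, which is never larger; both the factor and the number of samples are optimal; (ii) some assumption on $\Q$ is necessary, because every real $\alpha\geq2$ is the exact optimal factor of some class.

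The learner repeatedly takes a partial step towards a forecast of $p$ that passes a family of statistical tests. Stopping short of the forecast creates a gain which pays for the adaptivity of these tests, and this is why no logarithmic factor appears.
\end{abstract}

\section{Introduction}

In agnostic density estimation, a learner knows a class $\Q$ of densities and observes independent samples from a distribution $p$ about which nothing is assumed. Its error, measured in total variation, is compared with that of the best member of $\Q$. The main theorem of \citet{BKM19} says that when $\Q$ is finite the learner can come within a factor $2$ of this benchmark. The classical method of \citet{Yat85} only gives a factor $3$, but it has a much wider scope: it needs a combinatorial dimension of $\Q$ to be finite, and not $\Q$ itself.

This paper shows that one does not have to choose between the better factor and the wider scope, and that having both costs only a constant factor in the number of samples. Samples are the only resource we count, and we make no claims about running time.

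\subsection{Why Infinite Classes?}
The standard models of statistics, such as Gaussians, exponential families, and histograms with free bins, are infinite. They are also the models for which the approximation factor matters in practice: a parametric model is rarely exactly right, and the term $\alpha\cdot\opt$ is the part of the error bound that more data does not reduce.

\subsection{Why Pseudo-Dimension?}\label{sec:whypdim}
The \emph{Yatracos sets} of $\Q$ are the sets $\{x:q(x)>q'(x)\}$ with $q,q'\in\Q$, and their VC dimension is the usual complexity measure in this area. An improper learner, however, needs to compare the members of $\Q$ with a function outside $\Q$. The matching notion is the \emph{pseudo-dimension} $\pdim(\Q)$. It is the largest $k$ for which there are points $x_1,\ldots,x_k$ and reals $t_1,\ldots,t_k$ such that every $S\subseteq\{1,\ldots,k\}$ equals $\{i:q(x_i)>t_i\}$ for some $q\in\Q$.

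The pseudo-dimension is at most $\log_2|\Q|$ and at most the VC dimension of the Yatracos sets (Claim~\ref{c:pdim}). It is at most $k+1$ for an exponential family with $k$ sufficient statistics, and hence $O(k^2)$ for Gaussians in $\R^k$.

It can also be finite when the Yatracos sets have infinite VC dimension. Enumerate the finite sets of positive integers as $S_1,S_2,\ldots$, put
\[
q_j(x)=2\cdot4^{-j}2^{-x},\qquad q'_j(x)=\bigl(1+2\cdot\one_{S_j}(x)\bigr)4^{-j}2^{-x}\qquad(x=1,2,\ldots),
\]
and place the remaining mass at $0$. On the positive integers, $\{q'_j>q_j\}=S_j$. There, both sequences decrease pointwise in $j$, so they produce at most $2(k+1)$ threshold patterns on $k$ points. This is less than $2^k$ for $k\geq4$, and so the pseudo-dimension is at most $4$.

\subsection{Is a cover not enough?}
It is tempting to run a learner for finite classes on an $\eps$-cover of $\Q$. But a class of small dimension may have no finite cover, as the Gaussians on the line show. A preliminary factor-$3$ estimate does not fix this. It only confines the search to a ball of radius about $\opt$, and such a ball may have no finite cover either: the distributions that are uniform on $\{0,j\}$, $j=1,2,\ldots$, are at pairwise distance $1/2$. Finally, even when covers exist, their typical size is $(1/\eps)^{\Theta(d)}$, which leads to $d\log(1/\eps)/\eps^2$ samples rather than $d/\eps^2$.

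\subsection{Problem Definition}
Let $\X$ be a set with a countably generated $\sigma$-algebra and a $\sigma$-finite measure $\nu$, for example a countable set with the counting measure or $\R^k$ with the Lebesgue measure. A \emph{density} is a measurable $q:\X\to[0,\infty)$ with $\int q\,d\nu=1$, and we use the same letter for the measure it defines. The target $p$ is any probability measure on $\X$, and it need not have a density. For a nonempty class $\Q$ of densities put
\[
\opt=\inf_{q\in\Q}\tv(p,q),\qquad\text{where }\ \tv(p,q)=\sup_A\{p(A)-q(A)\}.
\]
Following \citet{BKM19}, we call $\Q$ \emph{$\alpha$-learnable with sample complexity $m(\eps,\delta)$} if some algorithm, for all $\eps,\delta\in(0,1)$ and all $p$, turns $m(\eps,\delta)<\infty$ independent samples from $p$ into a distribution $\hat q$ that satisfies $\tv(p,\hat q)\leq\alpha\cdot\opt+\eps$ with probability at least $1-\delta$. The algorithm is \emph{proper} if $\hat q$ always lies in $\Q$.

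\subsection{Previous Related Work}
The minimum distance estimate is a proper $3$-learner with sample complexity $O((d+\log(1/\delta))/\eps^2)$ when the Yatracos sets have VC dimension $d$ \citep{Yat85,DL01}. For $|\Q|=n$, \citet{BKM19} obtained the factor $2$ with a number of samples polynomial in $n$. They also showed that proper learners cannot beat $3$; \citet{AACS26} corrected that proof and extended it to mixtures. \citet{BBEKM21} reduced the sample complexity of the factor $2$ to $\tilde O(\log n/\eps^2)$ for constant $\delta$.

The closest results to ours are the independent works of \citet{KST26} and \citet{AACSSZ26}. Both achieve the factor $2$ for finite classes with $O(\log(n/\delta)/\eps^2)$ samples, and in time nearly linear in $n$. This sample bound is optimal as a function of $n$.

For infinite classes without finite covers, we know of factor-$2$ results only for particular models. \citet{HJOR22} get factors arbitrarily close to $2$ for univariate piecewise polynomials, and \citet{BBEKM21} note that their learner, combined with the compression scheme of \citet{ABHLMP20}, handles Gaussians with nearly optimal sample complexity. General classes of finite pseudo-dimension were treated by \citet{BBS17} in the Hellinger distance, with a larger constant and a logarithmic factor in the rate. \citet{BBKL23} showed that a class can be learnable when $\opt=0$ and yet not $\alpha$-learnable for any $\alpha$.

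\citet{BKM19} asked whether $\alpha$-learnability for some $\alpha$ always implies $2$-learnability, and in particular whether a class is $2$-learnable when its Yatracos sets have finite VC dimension. To our knowledge both parts have remained open.

\subsection{Main Results}

\begin{theorem}[Upper bound]\label{thm:main}
Every class $\Q$ of densities with $\pdim(\Q)\leq d$ is $2$-learnable with sample complexity
\[
m(\eps,\delta)=O\Bigl(\frac{d+\log(1/\delta)}{\eps^2}\Bigr).
\]
In particular, this holds if the Yatracos sets of $\Q$ have VC dimension at most $d$.
\end{theorem}

The proof occupies Sections~\ref{sec:ub} and~\ref{sec:reduction}. Since $\pdim(\Q)\leq\log_2|\Q|$, the theorem contains the sample bound of \citet{KST26} and \citet{AACSSZ26}. It also strengthens Yatracos' theorem for proper learners: by Lemma~\ref{lem:triangle} below, the proper factor $3$ holds with the pseudo-dimension in place of the VC dimension of the Yatracos sets.

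The general form of the question has a negative answer.

\begin{theorem}[Lower bound]\label{thm:lb}
For every real $\alpha\geq2$ there is a countable class on a countable domain that is $\alpha$-learnable, but is not $\alpha'$-learnable for any $\alpha'<\alpha$.
\end{theorem}

The proof, in Section~\ref{sec:lb}, is a short adaptation of the construction of \citet{BBKL23}.

\paragraph{Tightness of Theorem~\ref{thm:main}.}
No factor below $2$ is possible with a sample size independent of the domain, even for classes of two densities, where $d=1$ (\citealp[Theorem~7]{CDSS14}; see the discussion in \citealp{BKM19}). As for the number of samples, the class of all distributions on $d\geq2$ points has pseudo-dimension at most $d$ and $\opt=0$. For small $\eps,\delta$, learning it takes $\Omega((d+\log(1/\delta))/\eps^2)$ samples \citep[see][]{Can20}.

\paragraph{Proofs overview.}
As in \citet{BKM19}, we look for a distribution $r$ with $\tv(r,q)\leq\tv(p,q)+\eps$ for all $q\in\Q$. It suffices that $r$ and $p$ give nearly the same mass to each set $\{r>q\}$. \citet{KST26} and \citet{AACSSZ26} enforce such inequalities on average over a sequence of guesses $r$, using multiplicative weights with one sample per round, and we borrow this idea. For a fixed $r$ the sets $\{r>q\}$ have VC dimension at most $d$. But the guesses depend on the data, and at every point they can locate the value $q(x)$ as in a binary search. Uniform convergence therefore does not apply.

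Our remedy is to keep a current estimate $r_0$ and to move only a quarter of the way from $r_0$ to the guess $r$. This has two effects. First, it is then enough to know $q(x)-r_0(x)$ up to a factor $2$, so we may work with the dyadic level sets of $q-r_0$. These form VC classes that do not depend on $r$. Second, wherever the move from $r_0$ to $r$ overshoots $q$, convexity holds with a gain proportional to $|q-r_0|$. The gain doubles from one level to the next and absorbs the variance of that level, so the errors of the levels form a convergent series. Gains of this kind are familiar from aggregation with the square loss \citep{Aud07,LRS15}, where they come from strong convexity. Total variation is piecewise linear, and its gain appears only at the points where its derivative changes, but these are the points at which we need one.

To reach general domains we learn one density $\mu$ such that a moderate multiple of $\mu$ dominates almost all of the overlap between $p$ and each $q\in\Q$. Truncated at this multiple, the class has a finite cover of no larger pseudo-dimension.

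\subsection{Open Questions and Future Research}
\begin{itemize}
\item Our learner enumerates covers of size exponential in $d$. For which classes can the guarantee of Theorem~\ref{thm:main} be met in polynomial time?
\item Is the optimal sample complexity of $2$-learning always within a constant factor of that of $3$-learning, for each individual class of finite pseudo-dimension and all small enough $\eps$?
\item Is there an analogue of Theorem~\ref{thm:main} for other integral probability metrics? Our argument relies on the pointwise form of total variation.
\end{itemize}

\section{Preliminaries}

\paragraph{A simplification.}
We assume that $\Q$ is countable. This loses nothing: $L_1(\nu)$ is separable, a subclass has no larger pseudo-dimension, and our guarantees pass from a dense subclass to the whole class. Arbitrary choices from a countable set are resolved by a fixed enumeration, which makes our algorithms measurable.

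\paragraph{Standard notation.}
We write $[n]=\{1,\ldots,n\}$ and $z_+=\max\{z,0\}$, and $\Delta(\X)$ is the set of distributions on $\X$. Logarithms are natural unless a base is shown. We assume $d\geq1$ and abbreviate
\[
D=d+\log(1/\delta).
\]
The letter $C$ denotes an absolute constant that may change between occurrences, and the constants in $O(\cdot)$ are absolute too. Every call to a subroutine uses fresh samples.

\subsection{Total Variation and Excess}
We will truncate densities, so we need to allow total mass less than $1$. For a distribution $r$ and a measure $g$ of mass at most $1$, define the \emph{excess}
\[
\exc(r,g)=\sup_A\{r(A)-g(A)\}.
\]
It equals $\tv(r,g)$ when $g$ is a distribution. It is convex in $r$, non-increasing in $g$, and $1$-Lipschitz in $g$ with respect to the $L_1$ norm. On a finite domain, $\exc(r,g)=\sum_x(r(x)-g(x))_+$.

The first part of the next lemma is Lemma~3 of \citet{BKM19}.

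\begin{lemma}\label{lem:triangle}
Suppose that $\tv(\hat q,q)\leq\tv(p,q)+\eps$ for all $q\in\Q$. Then $\tv(p,\hat q)\leq2\opt+\eps$. Moreover, any $\tilde q\in\Q$ that minimizes the distance to $\hat q$ up to $\eps$ satisfies $\tv(p,\tilde q)\leq3\opt+3\eps$.
\end{lemma}
\begin{proof}
Take the infimum over $q$ in $\tv(p,\hat q)\leq\tv(p,q)+\tv(q,\hat q)\leq2\tv(p,q)+\eps$. For the second part, add the bound $\tv(\hat q,\tilde q)\leq\opt+2\eps$.
\end{proof}

\subsection{Pseudo-Dimension, Covers, and Uniform Convergence}

\begin{claim}\label{c:pdim}
Let $\Q$ be a class of real functions on $\X$.
\begin{enumerate}
\item $\pdim(\Q)$ is at most $\log_2|\Q|$ and at most the VC dimension of the Yatracos sets.
\item If $\psi(x,\cdot)$ is non-decreasing for every $x$, then the functions $x\mapsto\psi(x,q(x))$, $q\in\Q$, have pseudo-dimension at most $\pdim(\Q)$.
\item For every $\tau:\X\to[-\infty,\infty]$, each of the families $\{\{q>\tau\}:q\in\Q\}$ and $\{\{q\geq\tau\}:q\in\Q\}$ has VC dimension at most $\pdim(\Q)$.
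\end{enumerate}
\end{claim}
\begin{proof}
Suppose that $q_S$ realizes the pattern $S\subseteq[k]$ on $x_1,\ldots,x_k$. These $2^k$ functions are distinct, and $q_S(x_i)>q_{[k]\setminus S}(x_i)$ exactly when $i\in S$. This gives item~1. If instead the transform of $q_S$ realizes $S$, then $q_S(x_i)>q_{S'}(x_i)$ whenever $i\in S\setminus S'$. So $q_S$ itself realizes $S$ for the thresholds $t_i=\max_{S'\not\ni i}q_{S'}(x_i)$, which gives item~2. Item~3 is the case of a $\{0,1\}$-valued $\psi$.
\end{proof}

Let $\Pi_\A(m)$ be the largest number of traces of a family $\A$ on $m$ points. By the Sauer--Shelah lemma, $\Pi_\A(m)\leq(em/d)^d$ if $\A$ has VC dimension at most $d\leq m$. One consequence is that the differences $A\setminus A'$, with $A$ and $A'$ from two families of VC dimension at most $d$, have VC dimension $O(d)$. Besides this and the minimax theorem in finite dimension, we use two classical facts.

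\begin{fact}[\citealp{Hau95}]\label{f:cover}
Let $\mu$ be a distribution and $u\in(0,1]$. A class of measurable $[0,1]$-valued functions of pseudo-dimension at most $d$ has a $u$-cover in $L_1(\mu)$ that consists of at most $(C/u)^d$ of its members. In particular this holds for a family of sets of VC dimension at most $d$, with the distance $\mu(A\triangle A')$.
\end{fact}

\begin{fact}[Vapnik and Chervonenkis; see Theorem 5.1 in \citealp{BBL05}]\label{f:vc}
Let $\A$ be a countable family of measurable sets, let $\hat p$ be the empirical distribution of $m$ samples from $p$, and let $\gamma\geq4\log(8\Pi_\A(2m)/\delta)/m$. With probability at least $1-\delta$, every $A\in\A$ satisfies
\[
|\hat p(A)-p(A)|\leq\sqrt{\gamma\cdot\max\{p(A),\hat p(A)\}},
\]
and hence both $|\hat p(A)-p(A)|\leq\sqrt\gamma$ and $p(A)\leq2\hat p(A)+\gamma$.
\end{fact}

\section{Upper Bounds}\label{sec:ub}

By Lemma~\ref{lem:triangle} and Claim~\ref{c:pdim}, Theorem~\ref{thm:main} is a consequence of the following stronger statement.

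\begin{theorem}[Upper bound, general domain]\label{thm:general}
Let $\Q$ be a class of densities with $\pdim(\Q)\leq d$. From $O(D/\eps^2)$ samples one can construct a density $\hat q$ such that, with probability at least $1-\delta$,
\[
\tv(\hat q,q)\leq\tv(p,q)+\eps\qquad\text{for all }q\in\Q.
\]
\end{theorem}

The main work is in the finite case, where we push the cardinality of the class into a lower-order term.

\begin{theorem}[Upper bound, finite domain]\label{thm:finite}
Let $\X$ be finite, and let $\Q$ be a finite class of nonnegative vectors on $\X$, each of total mass at most $1$, with $\pdim(\Q)\leq d$. From
\[
O\Bigl(\frac{D}{\eps^2}+\frac{\log|\Q|}{\eps}\Bigr)
\]
samples one can construct $r\in\Delta(\X)$ such that, with probability at least $1-\delta$, $\exc(r,q)\leq\exc(p,q)+\eps$ for all $q\in\Q$.
\end{theorem}

This section proves Theorem~\ref{thm:finite}, and Section~\ref{sec:reduction} deduces Theorem~\ref{thm:general} from it.

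\subsection{An Adaptive Algorithm}

The algorithm first learns a scale against which the members of $\Q$ can be measured at typical points of $p$.

\begin{definition}[Envelope]
A nonnegative function $\mu$ is an \emph{$M$-envelope} of a class $\G$ if $p(\{g>t\mu\})\leq128/t$ for all $g\in\G$ and all $0<t\leq M$.
\end{definition}

\begin{lemma}\label{lem:envelope}
Let $\G$ be a nonempty finite class of nonnegative measurable functions on any domain, and let $M\geq2$. From $O(M\log(M|\G|/\delta))$ samples one can construct a convex combination of $\G$, with rational coefficients, that is an $M$-envelope of $\G$ with probability at least $1-\delta$.
\end{lemma}

The proof is a weight-update argument and appears in Appendix~\ref{app:envelope}. Given an envelope, the next lemma improves any estimate.

\begin{lemma}[Progress]\label{lem:progress}
Let $\X,\Q$ be as in Theorem~\ref{thm:finite}, and let $L\geq1$ be an integer. Suppose we are given $r_0\in\Delta(\X)$ and a $2^L$-envelope $\mu_0$ of $\Q$ of mass at most $1$. From $O(4^LD)$ samples one can construct $r_1\in\Delta(\X)$ such that, with probability at least $1-\delta$,
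\[
\exc(r_1,q)\leq\tfrac34\exc(r_0,q)+\tfrac14\exc(p,q)+C2^{-L}\qquad\text{for all }q\in\Q.
\]
\end{lemma}

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf Learning by partial steps}\end{center}
Input: a class $\Q$ as in Theorem~\ref{thm:finite}, samples from $p$, an accuracy $\eps=2^{-\ell}$, and a confidence parameter $\delta$.
\begin{enumerate}
\item Use Lemma~\ref{lem:envelope} to find a $2^\ell$-envelope $\mu_0$ of $\Q$. Let $r$ be any distribution.
\item For $L=1,\ldots,\ell$, repeat three times: apply Lemma~\ref{lem:progress} to $r_0=r$, with parameter $L$ and failure probability $2^{L-\ell}\delta$, and replace $r$ by the result.
\item Output $r$.
\end{enumerate}
\end{tcolorbox}
\caption{The algorithm behind Theorem~\ref{thm:finite}.}\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
After rescaling $\eps$ and $\delta$, it suffices to achieve error $O(\eps)$ with failure probability $O(\delta)$, where $\eps=2^{-\ell}$ for an integer $\ell\geq1$. Run the algorithm in Figure~\ref{fig:alg}. All of its calls succeed except with probability $7\delta$. Assume that they do, and let $\Phi_L$ be the value of $\max_q\{\exc(r,q)-\exc(p,q)\}$ after the three steps with parameter $L$. Then $\Phi_0\leq1$ and $\Phi_L\leq(3/4)^3\Phi_{L-1}+C2^{-L}$, that is,
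\[
2^L\Phi_L\leq\tfrac{27}{32}\cdot2^{L-1}\Phi_{L-1}+C.
\]
Hence $2^L\Phi_L$ is bounded above by an absolute constant, and $\Phi_\ell\leq C\eps$. Step~1 uses $O(\log(|\Q|/(\eps\delta))/\eps)$ samples, and step~2 uses $\sum_{L\leq\ell}O(4^L(D+\ell-L))=O(D/\eps^2)$.
\end{proof}

We turn to Lemma~\ref{lem:progress}. Until the end of this section $\X$ is finite.

\subsection{Forecasts That Pass Tests}

A \emph{test} is an arbitrary map $T$ that assigns a set $T(r)\subseteq\X$ to each $r\in\Delta(\X)$. A \emph{forecast} is a finitely supported distribution $R$ over $\Delta(\X)$. The \emph{forecast mass} and the \emph{true mass} of a test are
\[
\fm_R(T)=\Ex_{r\sim R}\bigl[r(T(r))\bigr],\qquad\tm_R(T)=\Ex_{r\sim R}\bigl[p(T(r))\bigr].
\]
We drop the subscript when $R$ is clear. For a set $A$ and a test $W$, the test $A\cap W$ is $r\mapsto A\cap W(r)$.

A randomized forecaster can pass tests that depend on its own forecast. This is the principle behind the minimax argument of \citet{San03} and behind defensive forecasting \citep{VTS05,FP26}. We need a version with multiplicative error.

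\begin{lemma}\label{lem:forecast}
Let $P\subseteq\Delta(\X)$ be nonempty, compact and convex. Let $T_1,\ldots,T_n$ be tests, with rates $\eta_j\in(0,1]$ and weights $\pi_j>0$ such that $\sum_j\pi_j\leq1$. From $m$ samples one can construct a forecast supported in $P$ such that, if $p\in P$, then with probability at least $1-\delta$,
\[
|\fm(T_j)-\tm(T_j)|\leq\eta_j\min\{\fm(T_j),\tm(T_j)\}+\frac{4\log(4/(\pi_j\delta))}{\eta_jm}\qquad\text{for all }j.
\]
\end{lemma}
\begin{proof}
Let $i$ range over the pairs $(j,\beta)$ with $\beta\in\{1+\eta_j,1/(1+\eta_j)\}$, and put $w_i=\pi_j/2$ and
\[
g_i(r,x)=\one_{T_j(r)}(x)\log\beta-(\beta-1)\,r(T_j(r)),\qquad g_i(R,x)=\Ex_{r\sim R}[g_i(r,x)].
\]
With $z=(\beta-1)r(T_j(r))$ we have
\begin{equation}\label{eq:fair}
\Ex_{x\sim r}\bigl[e^{g_i(r,x)}\bigr]=(1+z)e^{-z}\leq1.
\end{equation}

\emph{The construction.} In round $t\in[m]$ we choose a forecast $R_t$ and then draw $X_t\sim p$. Let $G_{t,i}=\sum_{s\leq t}g_i(R_s,X_s)$. To choose $R_t$, let $h$ be the probability vector proportional to $(w_ie^{G_{t-1,i}})_i$, and put $u_r(x)=\sum_ih_ie^{g_i(r,x)}$. By \eqref{eq:fair}, the relatively open set $\{p'\in P:\Ex_{p'}[u_r]<1+1/m\}$ contains $r$, for each $r\in P$. Finitely many of these sets cover $P$, say those of $r^1,\ldots,r^N$. By the minimax theorem on $P\times\Delta([N])$, there is a distribution $R_t$ over $r^1,\ldots,r^N$ with
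\begin{equation}\label{eq:minimax}
\Ex_{r\sim R_t}\Ex_{p'}[u_r]\leq1+1/m\qquad\text{for all }p'\in P.
\end{equation}
The output is the mixture $R=\frac1m\sum_tR_t$.

\emph{The analysis.} Jensen's inequality gives $\sum_ih_ie^{g_i(R_t,x)}\leq\Ex_{r\sim R_t}[u_r(x)]$. So, by \eqref{eq:minimax} with $p'=p$, each round multiplies $\sum_iw_ie^{G_{t,i}}$ by at most $1+1/m$ in conditional expectation, and
\begin{equation}\label{eq:wealth}
\Ex\Bigl[\sum_iw_ie^{G_{m,i}}\Bigr]\leq e.
\end{equation}
Next, put $y_i(R')=(1-1/\beta)\,\tm_{R'}(T_j)-(\beta-1)\,\fm_{R'}(T_j)$, which is linear in the forecast $R'$. For $v\in[0,1]$, convexity gives $\beta^{-v}\leq1-(1-1/\beta)v$. Apply this with $v=\Pr_{r\sim R_t}[x\in T_j(r)]$ and average over $x\sim p$ to get $\Ex_{x\sim p}[e^{-g_i(R_t,x)}]\leq e^{-y_i(R_t)}$. Multiplying over the rounds,
\begin{equation}\label{eq:second}
\Ex\bigl[e^{my_i(R)-G_{m,i}}\bigr]\leq1\qquad\text{for each }i.
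\end{equation}
By \eqref{eq:wealth}, \eqref{eq:second} and the Cauchy--Schwarz inequality, $\Ex[\sum_iw_ie^{my_i(R)/2}]\leq\sqrt e<2$. Markov's inequality now shows that with probability at least $1-\delta$, all $i$ satisfy $y_i(R)\leq\frac2m\log(4/(\pi_j\delta))$. For the two values of $\beta$, the quantity $y_i(R)$ equals
\[
\frac{\eta_j}{1+\eta_j}\bigl(\tm(T_j)-(1+\eta_j)\fm(T_j)\bigr)\qquad\text{and}\qquad\frac{\eta_j}{1+\eta_j}\bigl(\fm(T_j)-(1+\eta_j)\tm(T_j)\bigr).
\]
Since $1+\eta_j\leq2$, the lemma follows.
\end{proof}

We next allow each test to be intersected with every set of a VC class. The proof uses chaining, which was combined with exponential weights by \citet{CL99}. What matters in the statement is the trade-off: a larger multiplicative error buys a smaller additive one.

\begin{lemma}\label{lem:chain}
Let $L\geq1$ be an integer and $\sigma=2^{-L}$. For each $j$ in a finite index set, let $\A_j$ be a family of subsets of $\X$ of VC dimension at most $d$, let $W_j$ be a test, and let $k_j\in[L]$ be a \emph{depth}. Assume that at most $7$ indices have any given depth. From $O(4^LD)$ samples one can construct a forecast such that, with probability at least $1-\delta$, every test $T=A\cap W_j$ with $A\in\A_j$ satisfies
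\[
|\fm(T)-\tm(T)|\leq2^{k_j-3}\sigma\min\{\fm(T),\tm(T)\}+Ck_j2^{-k_j}\sigma.
\]
\end{lemma}
\begin{proof}
Let $m=\lceil4^LD\rceil$ and let $\hat p$ be the empirical distribution of $m$ samples. The family $\mathcal B=\bigcup_j\{A\triangle A':A,A'\in\A_j\}$ satisfies
\[
\Pi_{\mathcal B}(2m)\leq7L(2em/d)^{2d}\leq7L(2em/D)^{2D}=e^{O(DL)}.
\]
By Fact~\ref{f:vc} with $\gamma=CL4^{-L}$, the compact convex set
\[
P=\{r\in\Delta(\X):r(B)\leq2\hat p(B)+\gamma\ \text{ for all }B\in\mathcal B\}
\]
contains $p$ with probability at least $1-\delta/2$. It always contains $\hat p$. Condition on a sample for which $p\in P$.

For $0\leq l\leq L$, let $\A_{j,l}\subseteq\A_j$ be a $4^{-l}$-cover with respect to $\hat p$, as in Fact~\ref{f:cover}. For $l\in[L]$, the \emph{tests of scale $l$} are
\[
(A'\setminus A'')\cap W_j,\qquad\text{where }k_j\leq l\ \text{ and }\ A',A''\in\A_{j,l}\cup\A_{j,l-1}\cup\{\emptyset\}.
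\]
There are at most $e^{O(dl)}$ of them. Give them the rate $2^{l-3}\sigma$, and divide the weight $2^{-l}$ equally among them. Apply Lemma~\ref{lem:forecast} to the tests of all scales, with $m$ new samples. Since $Dl/(2^l\sigma m)\leq l2^{-l}\sigma$, with probability at least $1-\delta/2$ every test $S$ of every scale $l$ satisfies
\begin{equation}\label{eq:scale}
|\fm(S)-\tm(S)|\leq2^{l-3}\sigma\min\{\fm(S),\tm(S)\}+Cl2^{-l}\sigma.
\end{equation}

Now fix $j$ and $A\in\A_j$, write $k=k_j$, and let $A^l$ be a member of $\A_{j,l}$ nearest to $A$. Every $r\in P$, and so both $p$ and every distribution in the support of the forecast, satisfies
\begin{equation}\label{eq:small}
r(A\triangle A^l)\leq2\cdot4^{-l}+\gamma\leq Cl4^{-l}\qquad(l\in[L]).
\end{equation}
Decompose
\[
\one_A=\one_{A^k}+\sum_{l=k+1}^L\bigl(\one_{A^l\setminus A^{l-1}}-\one_{A^{l-1}\setminus A^l}\bigr)+(\one_A-\one_{A^L}),
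\]
multiply by $\one_{W_j(r)}$, and consider the contribution of each term to $|\fm(T)-\tm(T)|$.

The first term gives a test of scale $k$ whose two masses are within $Ck4^{-k}$ of those of $T$, by \eqref{eq:small}. By \eqref{eq:scale} it contributes at most $2^{k-3}\sigma\min\{\fm(T),\tm(T)\}+Ck2^{-k}\sigma$. The $l$-th term of the sum gives two tests of scale $l$ with masses at most $Cl4^{-l}$, so it contributes at most $Cl2^{-l}\sigma$. The last term contributes at most $CL4^{-L}=CL2^{-L}\sigma$, directly by \eqref{eq:small}. The lemma follows because $\sum_{l\geq k}l2^{-l}=O(k2^{-k})$.
\end{proof}

\subsection{Making Progress in Each Step}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $\sigma=2^{-L}$ and $\mu(x)=2r_0(x)+\mu_0(x)+1/|\X|$. This vector is positive and has mass at most $4$. For $q\in\Q$ and $r\in\Delta(\X)$ define functions on $\X$ by
\[
a=\frac{q-r_0}{\mu},\qquad b=\frac{r-r_0}{\mu}.
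\]
Note that $a$ does not depend on $r$, that $b$ does not depend on $q$, and that $a>-1/2$. Partition $\X$ into the \emph{levels}
\[
A_0=\{|a|\leq\sigma/2\},\qquad A_{\pm k}=\{2^{k-2}\sigma<\pm a\leq2^{k-1}\sigma\}\quad(k\geq1).
\]
The level $A_{-k}$ is empty for $k>L$. Let $\tilde a$ equal $0$ on $A_0$ and $\pm2^k\sigma$ on $A_{\pm k}$. Outside $A_0$, the value $\tilde a$ lies between $2a$ and $4a$. We will compare $r$ with $p$ on the set
\[
F=\{b>\tilde a\}.
\]

\paragraph{The tests.}
For $k\in[L]$ and $i\geq1$ define
\begin{align*}
U_1&=\{b>1\},&T_k&=A_k\cap\{2^k\sigma<b\leq1\},\\
U_2&=\{a<-\sigma/2\}\cap\{b\leq1\},&T_{-k}&=A_{-k}\cap\{b\leq-2^k\sigma\},\\
U_3&=A_0\cap\{0<b\leq1\},&V_i&=A_{L+i}\cap\{1<b\leq2^i\}.
\end{align*}
For a fixed $q$, these sets and $F$ are functions of $r$, that is, tests. Checking one level at a time shows that
\begin{equation}\label{eq:decomp}
\one_F=\one_{U_1}+\one_{U_2}+\one_{U_3}+\sum_{k=1}^L\bigl(\one_{T_k}-\one_{T_{-k}}\bigr)-\sum_{i\geq1}\one_{V_i}.
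\end{equation}
Each test on the right has the form $A\cap W$, where $W$ is defined by $b$ alone and $A$ is the set on which $a$ lies in a fixed interval. As $q$ ranges over $\Q$, the set $A$ ranges over a family of VC dimension $O(d)$, by item~3 of Claim~\ref{c:pdim} and the remark after it.

Assign the depth $1$ to $U_1,U_2,U_3$, the depth $k$ to $T_k$ and $T_{-k}$, and the depth $\lceil i/2\rceil$ to $V_i$ for $i\leq L$. No depth is used more than $7$ times. Let $R$ be the forecast given by Lemma~\ref{lem:chain}, with $O(d)$ in place of $d$, and output
\[
r_1=\tfrac34r_0+\tfrac14\Ex_{r\sim R}[r].
\]
Assume from now on that the conclusion of Lemma~\ref{lem:chain} holds, and fix any $q\in\Q$.

\paragraph{The gain of a partial step.}
Fix $r$, and let $E$ be the union of the disjoint sets $T_{\pm k}$, $k\in[L]$. We claim that at every point,
\begin{equation}\label{eq:pointwise}
(b-4a)_+\leq3(-a)_++(b-a)\one_F-|a|\one_E+3\sigma.
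\end{equation}
There are five cases.
\begin{itemize}
\item $|a|\leq\sigma/2$. The point is outside $E$, the left side is at most $b_++2\sigma$, and $(b-a)\one_F\geq b_+-\sigma/2$.
\item $a>\sigma/2$ and $b\leq\tilde a$. The point is outside $E$ and $F$. The left side is $0$, since $b\leq4a$.
\item $a>\sigma/2$ and $b>\tilde a$. Then $b>2a$, so the left side is at most $b-2a=(b-a)-|a|$.
\item $a<-\sigma/2$ and $b>\tilde a$. The point is outside $E$, and $b>4a$. The left side equals $3(-a)+(b-a)$.
\item $a<-\sigma/2$ and $b\leq\tilde a$. Then $b\leq2a$, so the left side is at most $-2a=3(-a)-|a|$.
\end{itemize}
On $T_{\pm k}$ we have $b\leq1$, hence $r=r_0+b\mu\leq2\mu$, and so $|a|\mu\geq2^{k-3}\sigma r$. Multiplying \eqref{eq:pointwise} by $\mu$ and summing over $\X$ therefore gives
\[
4\,\exc\bigl(\tfrac34r_0+\tfrac14r,\,q\bigr)\leq3\,\exc(r_0,q)+r(F)-q(F)-\sum_{k=1}^L2^{k-3}\sigma\bigl(r(T_k)+r(T_{-k})\bigr)+12\sigma.
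\]
By the definition of the excess, $r(F)-q(F)\leq r(F)-p(F)+\exc(p,q)$. Average over $r\sim R$ and use convexity on the left:
\begin{equation}\label{eq:step}
4\,\exc(r_1,q)\leq3\,\exc(r_0,q)+\exc(p,q)+\fm(F)-\tm(F)-\Gamma+12\sigma,
\end{equation}
where
\[
\Gamma=\sum_{k=1}^L2^{k-3}\sigma\bigl(\fm(T_k)+\fm(T_{-k})\bigr).
\]

\paragraph{The gain pays for the tests.}
We bound $\fm(F)-\tm(F)$ using \eqref{eq:decomp} and Lemma~\ref{lem:chain}. The tests $U_1,U_2,U_3$ contribute at most $C\sigma$. The tests $T_{\pm k}$ together contribute at most
\[
\Gamma+C\sigma\sum_{k\geq1}k2^{-k}\leq\Gamma+C\sigma.
\]
For the remaining terms we use the envelope. Since $\bigcup_{i'\geq i}A_{L+i'}=\{a>2^{i-2}\}\subseteq\{q>2^{i-2}\mu_0\}$, this union has $p$-measure at most $512\cdot2^{-i}$ for $1\leq i\leq L+1$. Hence for $i\leq L$ the test $V_i$ contributes at most $C2^{i/2}\sigma\cdot2^{-i}+Ci2^{-i/2}\sigma$, and these bounds sum to at most $C\sigma$. The tests $V_i$ with $i>L$ enter \eqref{eq:decomp} with a minus sign, so they increase $\fm(F)-\tm(F)$ by at most $\sum_{i>L}\tm(V_i)\leq256\sigma$.

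In total, $\fm(F)-\tm(F)\leq\Gamma+C\sigma$. Substituting this in \eqref{eq:step} proves the lemma.
\end{proof}

\section{A Reduction to Finite Domains}\label{sec:reduction}

We return to a general domain and a class $\Q$ of densities with $\pdim(\Q)\leq d$. Throughout this section $\eps=2^{-\ell}$ for an integer $\ell\geq1$.

\paragraph{The relevant part of a density.}
Let $\rho$ be the density of the absolutely continuous part of $p$ with respect to $\nu$. Redefine $\rho=\infty$ on a $\nu$-null set that carries the singular part of $p$. For every function $g\geq0$ of integral at most $1$,
\begin{equation}\label{eq:overlap}
\exc(p,g)=1-\int\min\{\rho,g\}\,d\nu.
\end{equation}
For $q\in\Q$ and $t>0$ put $H_q(t)=\{q>t\rho\}$. These sets are unknown to the learner and are used only in the analysis. For a fixed $t$ they have VC dimension at most $d$, by Claim~\ref{c:pdim}. They avoid the singular part of $p$, and so
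\begin{equation}\label{eq:markov}
p(H_q(t))=\int_{H_q(t)}\rho\,d\nu\leq1/t.
\end{equation}
All but $\eps$ of the overlap $\int\min\{\rho,q\}\,d\nu$ comes from $H_q(\eps)$. We show that finitely many densities suffice to account for all of these sets.

\begin{lemma}\label{lem:list}
From $O(D\ell^2/\eps)$ samples one can construct a nonempty $\G\subseteq\Q$ with $\log|\G|=O(D\ell^2)$ such that the following holds with probability at least $1-\delta$. For every $q\in\Q$ there is $\G_q\subseteq\G$ with $|\G_q|\leq\ell$ and
\[
p\Bigl(H_q(\eps)\setminus\bigcup_{g\in\G_q}H_g(\eps^3/8)\Bigr)\leq2\eps.
\]
\end{lemma}

\paragraph{Construction of $\G$.}
As in learning by sample compression \citep{ABHLMP20}, we go over all small subsamples and extract one candidate from each. Let $s=\lceil CD\ell\rceil$ for a large enough $C$. Say that $g\in\Q$ \emph{leads} a sequence $x_1,\ldots,x_s$ if
\[
\bigl|\{i\in[s]:q(x_i)>8\eps^{-2}g(x_i)\}\bigr|\leq s/4\qquad\text{for every }q\in\Q.
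\]
This condition does not involve $p$. Draw $\ell$ blocks of $4s/\eps$ samples each. For every subsequence of length $s$ of every block, add one of its leaders to $\G$, if it has any. Also add one arbitrary member of $\Q$.

\begin{proof}[Proof of Lemma~\ref{lem:list}]
We have $|\G|\leq1+\ell(4e/\eps)^s$, so the size of $\G$ and the number of samples are as stated. By Fact~\ref{f:cover}, there is $\mathcal N\subseteq\Q$ of size $e^{O(d\ell)}$ whose sets $H_q(\eps)$ form an $\eps$-cover of $\{H_q(\eps):q\in\Q\}$ with respect to $p$. It does not depend on the sample. It suffices to prove the conclusion for each $q^*\in\mathcal N$, with $\eps$ in place of $2\eps$ and with failure probability $\delta/|\mathcal N|$.

Fix $q^*$ and put $Y_0=H_{q^*}(\eps)$. Condition on the first $j-1$ blocks, and suppose that they determine a set $Y_{j-1}\subseteq Y_0$. If $p(Y_{j-1})\leq\eps$ we stop. Otherwise let $p'$ be $p$ conditioned on $Y_{j-1}$. By the Chernoff bound, block $j$ contains at least $s$ points of $Y_{j-1}$, except with probability $e^{-s}$. Given this, the first $s$ such points are independent samples from $p'$. Let $\hat p'$ be their empirical distribution. By Fact~\ref{f:vc} and the choice of $s$,
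\begin{equation}\label{eq:eighth}
|\hat p'(H_q(t))-p'(H_q(t))|\leq1/8\qquad\text{for all }q\in\Q\text{ and }t\in\{8/\eps,\ \eps^3/8\},
\end{equation}
and the total failure probability in this block is at most $\delta/(\ell|\mathcal N|)$.

We claim that $q^*$ leads these $s$ points. All of them satisfy $q^*>\eps\rho$, so any of them with $q>8\eps^{-2}q^*$ lies in $H_q(8/\eps)$. By \eqref{eq:markov}, $p'(H_q(8/\eps))\leq(\eps/8)/\eps=1/8$, and then \eqref{eq:eighth} gives $\hat p'(H_q(8/\eps))\leq1/4$, as claimed.

Consequently $\G$ contains some leader $g_j$ of these points, determined by them. Applying the definition of a leader with $q=q^*$, we see that at least $3s/4$ of the points satisfy $g_j\geq\eps^2q^*/8>\eps^3\rho/8$. By \eqref{eq:eighth}, $p'(H_{g_j}(\eps^3/8))\geq5/8$. So the set $Y_j=Y_{j-1}\setminus H_{g_j}(\eps^3/8)$ has $p(Y_j)\leq p(Y_{j-1})/2$. After at most $\ell$ blocks, the uncovered part of $Y_0$ has measure at most $2^{-\ell}=\eps$.
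\end{proof}

\begin{lemma}\label{lem:trunc}
Let $K=8\ell/\eps^4$. From $O(D\ell^3/\eps)$ samples one can construct a density $\mu$ such that, with probability at least $1-2\delta$,
\[
\exc\bigl(p,\min\{q,K\mu\}\bigr)\leq\tv(p,q)+131\eps\qquad\text{for all }q\in\Q.
\]
\end{lemma}
\begin{proof}
Take $\G$ from Lemma~\ref{lem:list}, and let $\mu$ be the $(\ell/\eps)$-envelope of $\G$ given by Lemma~\ref{lem:envelope}. Assume that both succeed. By \eqref{eq:overlap}, we must bound the integral of $\min\{\rho,q\}-\min\{\rho,q,K\mu\}$.

Outside $H_q(\eps)$ this function is at most $\eps\rho$, which contributes at most $\eps$. Inside $H_q(\eps)$ it is at most $\rho\one_{\{\rho>K\mu\}}$, which contributes at most
\[
p\bigl(H_q(\eps)\cap\{\rho>K\mu\}\bigr)\leq2\eps+\sum_{g\in\G_q}p\bigl(H_g(\eps^3/8)\cap\{\rho>K\mu\}\bigr).
\]
On each set in the sum, $g>\eps^3K\mu/8=(\ell/\eps)\mu$. So each of the at most $\ell$ summands is at most $128\eps/\ell$.
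\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Again it suffices to achieve error $O(\eps)$ with failure probability $O(\delta)$. Take $\mu$ and $K$ from Lemma~\ref{lem:trunc}, and assume that its conclusion holds. There are only countably many possible values of $\mu$, so the choices below raise no issue of measurability.

\paragraph{A finite class.}
For $q\in\Q$ let $\phi_q=\eps\lfloor\min\{q/\mu,K\}/\eps\rfloor$ on $\{\mu>0\}$, and $\phi_q=0$ elsewhere. Put $\bar q=\phi_q\mu$. Then $\min\{q,K\mu\}-\eps\mu\leq\bar q\leq q$, and hence
\begin{equation}\label{eq:bar}
\exc(p,\bar q)\leq\tv(p,q)+132\eps.
\end{equation}
The functions $\phi_q$ take finitely many values, all in $[0,K]$, and have pseudo-dimension at most $d$ by Claim~\ref{c:pdim}. By Fact~\ref{f:cover} there is $\Q_0\subseteq\Q$, of size at most $(CK/\eps)^d=e^{O(d\ell)}$, such that every $q\in\Q$ has a $g\in\Q_0$ with $\int|\bar q-\bar g|\,d\nu\leq\eps$.

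\paragraph{A finite domain.}
Let $\X^\circ$ be the finite partition of $\X$ according to the values of $(\phi_g)_{g\in\Q_0}$. For a cell $c\in\X^\circ$ put $p^\circ(c)=p(c)$ and $g^\circ(c)=\bar g(c)=\phi_g(c)\mu(c)$. We can sample from $p^\circ$, and $\exc(p^\circ,g^\circ)\leq\exc(p,\bar g)$ because the supremum is over fewer sets. The vectors $g^\circ$ have mass at most $1$. They arise from the functions $\phi_g$ by keeping one point of each cell and multiplying by a nonnegative number that depends only on the cell. So their pseudo-dimension is at most $d$. Theorem~\ref{thm:finite} provides $r\in\Delta(\X^\circ)$ such that, with probability at least $1-\delta$,
\[
\exc(r,g^\circ)\leq\exc(p,\bar g)+\eps\qquad\text{for all }g\in\Q_0.
\]

\paragraph{The output.}
Define $\hat q$ by spreading the mass $r(c)$ of each cell in proportion to $\mu$: over $c$ if $\mu(c)>0$, and over all of $\X$ otherwise. Within a cell, $\bar g$ is a constant multiple of $\mu$. Therefore $\int\min\{\hat q,\bar g\}\,d\nu\geq\sum_c\min\{r(c),g^\circ(c)\}$, which means that $\exc(\hat q,\bar g)\leq\exc(r,g^\circ)$. For any $q\in\Q$ and its neighbor $g\in\Q_0$ we conclude that
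\[
\tv(\hat q,q)\leq\exc(\hat q,\bar q)\leq\exc(\hat q,\bar g)+\eps\leq\exc(p,\bar g)+2\eps\leq\exc(p,\bar q)+3\eps\leq\tv(p,q)+135\eps,
\]
where the last step is \eqref{eq:bar}. The failure probability is at most $3\delta$. The number of samples is
\[
O\Bigl(\frac{D\ell^3}{\eps}+\frac{D}{\eps^2}+\frac{d\ell}{\eps}\Bigr)=O\Bigl(\frac{D}{\eps^2}\Bigr),
\]
since $\ell^3=O(2^\ell)$. This proves Theorem~\ref{thm:general}, and with it Theorem~\ref{thm:main}.\qed

\section{Lower Bounds}\label{sec:lb}

We use the device of \citet{BBKL23}: each member of the class has an atom that reveals its identity, and deleting this atom leaves a distribution that cannot be learned. We show that the mass of the atom determines the optimal factor exactly.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\eta=1/\alpha\leq1/2$.

\paragraph{Construction.}
The domain consists of $\N$ and one additional point $z_B$ for each nonempty finite $B\subseteq\N$. Let $U_B$ be the uniform distribution on $B$. The class $\Q$ consists of the distributions
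\[
q_B=(1-\eta)U_B+\eta\one_{\{z_B\}}.
\]

\paragraph{The factor $\alpha$ is achievable.}
Draw $m_1=\lceil2\log(2/\delta)/(\eta\eps)\rceil$ samples, and let $\Q'$ consist of those $q_B$ for which $z_B$ was observed. If there are none, let $\Q'$ consist of one arbitrary member of $\Q$. Since $|\Q'|\leq m_1$, we can apply Theorem~\ref{thm:main} to $\Q'$ with parameters $\eps/2$ and $\delta/2$. Output the result.

If $\opt\geq\eta(1-\eps)$, then $\alpha\cdot\opt+\eps\geq1$ and every output is correct. Otherwise pick $B$ with $\tv(p,q_B)\leq\opt+\eta\eps/2<\eta-\eta\eps/2$. Then $p(z_B)\geq\eta\eps/2$, so $q_B\in\Q'$ with probability at least $1-\delta/2$. With probability at least $1-\delta$, the error is therefore at most
\[
2\opt+\eta\eps+\eps/2\leq\alpha\cdot\opt+\eps.
\]

\paragraph{No smaller factor is achievable.}
Let $0<\alpha'<\alpha$ and $\eps=(1-\alpha'\eta)/3$. Consider any algorithm, possibly randomized, that uses $m\geq1$ samples and outputs $\hat q$. Put $k=\lceil m/\eps\rceil$ and $n=m+\lceil2k/\eps\rceil$. Choose a uniformly random $k$-subset $B$ of $[n]$ and let $p=U_B$, so that $\opt\leq\tv(U_B,q_B)=\eta$.

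Let $S$ be the set of observed points. Given the sample and $\hat q$, the set $B$ is uniform among the $k$-subsets of $[n]$ that contain $S$. Each point outside $S$ thus belongs to $B$ with probability at most $k/(n-m)\leq\eps/2$, and $\Ex[\hat q(B\setminus S)]\leq\eps/2$. By Markov's inequality, $\hat q(B\setminus S)<\eps$ with probability at least $1/2$. On the other hand, $p(B\setminus S)\geq1-m/k\geq1-\eps$. So for some fixed $B$, with probability at least $1/2$,
\[
\tv(p,\hat q)>1-2\eps=\alpha'\eta+\eps\geq\alpha'\cdot\opt+\eps.
\]
As $m$ was arbitrary, $\Q$ is not $\alpha'$-learnable.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aamand et~al.(2026a)]{AACS26}
A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, and S.~Silwal.
How fast can you find a good hypothesis?
In \emph{COLT}, 2026. arXiv:2509.03734.

\bibitem[Aamand et~al.(2026b)]{AACSSZ26}
A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, S.~Silwal, R.~Stevens, and L.-Y. Zou.
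A good way to find good hypotheses.
arXiv:2612.03066, 2026.

\bibitem[Ashtiani et~al.(2020)]{ABHLMP20}
H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian, and Y.~Plan.
Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes.
\emph{J. ACM}, 67(6), 2020.

\bibitem[Audibert(2007)]{Aud07}
J.-Y. Audibert.
Progressive mixture rules are deviation suboptimal.
In \emph{NIPS}, 2007.

\bibitem[Baraud et~al.(2017)]{BBS17}
Y.~Baraud, L.~Birg\'e, and M.~Sart.
A new method for estimation and model selection: $\rho$-estimation.
\emph{Invent. Math.}, 207:425--517, 2017.

\bibitem[Ben-David et~al.(2023)]{BBKL23}
S.~Ben-David, A.~Bie, G.~Kamath, and T.~Lechner.
Distribution learnability and robustness.
In \emph{NeurIPS}, 2023.

\bibitem[Boucheron et~al.(2005)]{BBL05}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: a survey of some recent advances.
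\emph{ESAIM Probab. Stat.}, 9:323--375, 2005.

\bibitem[Bousquet et~al.(2019)]{BKM19}
O.~Bousquet, D.~Kane, and S.~Moran.
The optimal approximation factor in density estimation.
In \emph{COLT}, 2019. arXiv:1902.05876.

\bibitem[Bousquet et~al.(2021)]{BBEKM21}
O.~Bousquet, M.~Braverman, K.~Efremenko, G.~Kol, and S.~Moran.
Statistically near-optimal hypothesis selection.
In \emph{FOCS}, 2021. arXiv:2108.07880.

\bibitem[Canonne(2020)]{Can20}
C.~L. Canonne.
A short note on learning discrete distributions.
arXiv:2002.11457, 2020.

\bibitem[Cesa-Bianchi and Lugosi(1999)]{CL99}
N.~Cesa-Bianchi and G.~Lugosi.
On prediction of individual sequences.
\emph{Ann. Statist.}, 27(6):1865--1895, 1999.

\bibitem[Chan et~al.(2014)]{CDSS14}
S.~Chan, I.~Diakonikolas, R.~A. Servedio, and X.~Sun.
Near-optimal density estimation in near-linear time using variable-width histograms.
In \emph{NIPS}, 2014.

\bibitem[Devroye and Lugosi(2001)]{DL01}
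L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}.
Springer, 2001.

\bibitem[Farina and Perdomo(2026)]{FP26}
G.~Farina and J.~C. Perdomo.
Defensive generation.
arXiv:2602.21390, 2026.

\bibitem[Gaillard et~al.(2014)]{GSE14}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
A second-order bound with excess losses.
In \emph{COLT}, 2014.

\bibitem[Hao et~al.(2022)]{HJOR22}
Y.~Hao, A.~Jain, A.~Orlitsky, and V.~Ravindrakumar.
TURF: A two-factor, universal, robust, fast distribution learning algorithm.
In \emph{ICML}, 2022. arXiv:2202.07172.

\bibitem[Haussler(1995)]{Hau95}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{J. Combin. Theory Ser. A}, 69(2):217--232, 1995.

\bibitem[Kale et~al.(2026)]{KST26}
S.~Kale, A.~Shaeiri, and K.~Talwar.
Statistically optimal and near linear time hypothesis selection.
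arXiv:2611.30003, 2026.

\bibitem[Liang et~al.(2015)]{LRS15}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: localization through offset Rademacher complexity.
In \emph{COLT}, 2015.

\bibitem[Orseau et~al.(2017)]{OLL17}
L.~Orseau, T.~Lattimore, and S.~Legg.
Soft-Bayes: Prod for mixtures of experts with log-loss.
In \emph{ALT}, 2017.

\bibitem[Sandroni(2003)]{San03}
A.~Sandroni.
The reproducible properties of correct forecasts.
\emph{Internat. J. Game Theory}, 32:151--159, 2003.

\bibitem[Vovk et~al.(2005)]{VTS05}
V.~Vovk, A.~Takemura, and G.~Shafer.
Defensive forecasting.
In \emph{AISTATS}, 2005. arXiv:cs/0505083.

\bibitem[Yatracos(1985)]{Yat85}
Y.~G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Ann. Statist.}, 13(2):768--774, 1985.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}

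We use the Soft-Bayes update of \citet{OLL17}, with several learning rates at once as in \citet{GSE14}.

\begin{proof}
Let $L=\lceil\log_2M\rceil$, $N=L|\G|$ and $m=\lceil2^L\log(N/\delta)\rceil$. Keep a weight $w_{g,l}$ for each $g\in\G$ and $l\in[L]$, initially $1/N$. In round $s\in[m]$ put
\[
\mu_s=\frac{\sum_{g,l}w_{g,l}2^{-l}g}{\sum_{g,l}w_{g,l}2^{-l}}
\]
and draw $X_s\sim p$. If $\mu_s(X_s)>0$, multiply each $w_{g,l}$ by
\[
1-2^{-l}+2^{-l}\frac{g(X_s)}{\mu_s(X_s)}.
\]
Otherwise every $g$ vanishes at $X_s$, and we leave the weights unchanged. The weights stay positive, and by the definition of $\mu_s$ their sum stays $1$.

Fix $g$ and $l$, and let $Z$ count the rounds with $g(X_s)>2^l\mu_s(X_s)$. Every round multiplies $w_{g,l}$ by at least $1-2^{-l}\geq\exp(-2^{1-l})$, and each counted round multiplies it by at least twice this much. The final weight is at most $1$, so
\[
2^Z\leq N\exp(2^{1-l}m).
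\]
Let $y_s=p(\{g>2^l\mu_s\})$, the conditional probability that round $s$ is counted. Since $1-y_s/2\leq e^{-y_s/2}$, we have $\Ex[2^{-Z}\exp(\frac12\sum_sy_s)]\leq1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all pairs $(g,l)$ satisfy $\exp(\frac12\sum_sy_s)\leq2^ZN/\delta$, and hence
\[
\frac1m\sum_sy_s\leq4\cdot2^{-l}+\frac{4\log(N/\delta)}{m}\leq8\cdot2^{-l}.
\]

Let $\bar\mu=\frac1m\sum_s\mu_s$. If $g(x)>2^{l+1}\bar\mu(x)$, then $g(x)>2^l\mu_s(x)$ for at least half of the rounds. Therefore $p(\{g>2^{l+1}\bar\mu\})\leq16\cdot2^{-l}$. For $4\leq t\leq M$, choosing $l$ with $2^{l+1}\leq t<2^{l+2}$ gives $p(\{g>t\bar\mu\})\leq64/t$, and for $t<4$ this bound is trivial. Finally, output a convex combination $\mu$ of $\G$ whose coefficients are rational and at least half those of $\bar\mu$. Then $p(\{g>t\mu\})\leq p(\{g>t\bar\mu/2\})\leq128/t$ for all $0<t\leq M$.
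\end{proof}

\end{document}
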